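# Faithful representation of Gaussian kernel estimates and generic normal mixtures by a single level set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several densities are often displayed together by drawing, for each of them, one level set with a fixed probability content. We ask whether different densities then receive different pictures, and whether the distance between the pictures controls the $L_1$ distance between the densities. We study both questions for finite normal mixtures in dimension two or higher. Any arc of one contour, together with its content, determines a Gaussian kernel estimate among all such estimates, even when the bandwidth matrix is unknown. It also determines almost every mixture with two or more components among all finite normal mixtures. Our main result is quantitative. On compact parameter sets satisfying explicit conditions, the distance in probability between single level sets is at least a constant times the $L_1$ distance, and the two are equivalent when the contours contain no critical points. This covers compact families of kernel estimates with bounded sample size that contain no normal density. For kernel estimates near a normal density a power bound still holds, but a bivariate example shows that its exponent must grow with the sample size.

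*Keywords:* Ax–Schanuel theorem, density representation, identifiability, kernel density estimation, multidimensional scaling, normal mixtures.

## 1. Introduction

Consider a density $f$ on $\mathbf R^d$, $d\ge2$, with probability measure $\mu_f$. Its level set with content $\alpha\in]0,1[$ is

$$C_\alpha^f=\{x: f(x)\ge\gamma_\alpha^f\},\qquad\text{where }\ \mu_f(C_\alpha^f)=\alpha .$$

We call $\{f=\gamma_\alpha^f\}$ its $\alpha$-contour.

Delicado and Vieu (2015) represent a sample of densities by level sets with a common content. They choose that content so that distances between the sets resemble distances between the densities. For densities they recommend the $L_1$ distance, and for sets the distance in probability

$$\delta_\alpha(f,g)=(\mu_f+\mu_g)(C_\alpha^f\,\Delta\,C_\alpha^g).$$

Their experiments suggest that one level set per density is usually enough, although they warn (Section 2.3) that different densities may share a level set.

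This leads to the question studied here: *when is $\delta_\alpha(f,g)$, for one fixed $\alpha$, comparable to $\|f-g\|_1$?* No such comparison holds for arbitrary densities, since $f$ can be modified inside $C_\alpha^f$ without changing that set or its content. However, the densities that are actually drawn are very often Gaussian kernel estimates or other finite normal mixtures. For them the question matters in at least three situations:

- Kernel estimates from several samples, each with its own bandwidth, are superposed in one graph. One would like to know whether two of them can produce the same curve.
- Level sets replace densities in multidimensional scaling. Small distances between sets should then correspond to proportionally small distances between densities.
- A single contour of a kernel estimate is published in place of the data. One may ask what it reveals about the sample.

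Section 2 deals with a single density and gives conditions under which one contour determines it. Section 3 deals with several densities. It contains the comparison between $\delta_\alpha$ and the $L_1$ distance on compact parameter sets (subsection 3.1), and it shows how that comparison deteriorates near normal densities and for large samples (subsection 3.2). Section 4 concludes. All proofs, along with comments on the assumptions, are in Appendix A.

## 2. One level set for a single density

### 2.1. Mixtures and their exponents

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. A *parameter* is a list $\vartheta=(w_i,m_i,\Sigma_i)_{i=1}^k$, with $w_i\ge0$, $\sum w_i=1$, $m_i\in\mathbf R^d$ and $\Sigma_i$ positive definite. Components may coincide. The corresponding *mixture* is

$$f_\vartheta(x)=\sum_{i=1}^k w_i\phi_{\Sigma_i}(x-m_i)=\sum_{i=1}^k a_ie^{-q_i(x)},\qquad q_i(x)=\tfrac12x^T\Sigma_i^{-1}x-m_i^T\Sigma_i^{-1}x .$$

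We call the $q_i$ the *exponents*, and say that $q_i$ is *active* if $w_i>0$. The parameter is *homoscedastic* if all the $\Sigma_i$ are equal. The main example is the Gaussian kernel estimate $n^{-1}\sum_i\phi_H(x-X_i)$.

We use three assumptions on $\vartheta$.

**Ass.1** The active exponents are not all proportional.

**Ass.2** Either $\vartheta$ is homoscedastic, or all its weights are positive and every relation $\sum n_iq_i=0$ with integers $n_i$ has $\sum n_i=0$.

**Ass.3** $f_\vartheta$ is not of the form $h^r$, with $r\ge2$ an integer and $h$ a finite real linear combination of exponentials of real polynomials of degree at most two.

A kernel estimate always satisfies Ass.2, and it satisfies Ass.1 unless all observations coincide. It satisfies Ass.3 if some edge of the convex hull of the sample contains exactly two distinct observations. For $k\ge2$ and positive weights, all three assumptions hold for Lebesgue almost every choice of means and covariance matrices. These facts are checked in the Appendix.

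### 2.2. Uniqueness

By an *arc* we mean a nonempty connected real analytic submanifold of dimension $d-1$, however small. If two mixtures have the same level set, their contours share an arc. For $d=2$ it is enough that the contours have infinitely many common points.

**Theorem 1.** *Let $d\ge2$ and $\alpha\in]0,1[$. Let $\vartheta$ and $\vartheta'$ be parameters, with any numbers of components, such that the $\alpha$-contours of $f_\vartheta$ and $f_{\vartheta'}$ share an arc. Then $f_\vartheta=f_{\vartheta'}$ in each of the following cases:*

*(i) both parameters are homoscedastic;*

*(ii) $\vartheta$ satisfies Ass.1, and both parameters satisfy Ass.2;*

*(iii) $\vartheta$ satisfies Ass.1, Ass.2 and Ass.3, and $\vartheta'$ is arbitrary.*

The heights of the two contours are not assumed equal. By (i), an exactly known arc of one contour of a Gaussian kernel estimate, labelled with its content, determines the bandwidth matrix and the empirical distribution of the data.

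None of the three assumptions can be removed from (iii), as the Appendix shows. The kernel also matters. With a continuous compactly supported kernel, an observation whose kernel is supported in $\{f>\gamma_\alpha^f\}$ can be moved slightly without changing $C_\alpha^f$.

The closest results we know come from signal processing. Curtis and Oppenheim (1987) show that a multidimensional band-limited signal is determined, up to a factor, by its zero crossings, under an irreducibility condition. Zakhor and Oppenheim (1990) discuss the high accuracy that such reconstructions require. We borrow the idea of reducing uniqueness to irreducibility. Their setting does not include normal mixtures, which are not band-limited. For Gaussian smoothing, Yuille and Poggio (1985) and Allen and Kon (2014) prove uniqueness from zero crossings observed at a range or a sequence of bandwidths. Here there is only one bandwidth, and it is unknown.

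Our main tool is the transcendence theorem of Ax (1971). It has recently been applied to the modes and critical points of normal mixtures by Améndola and Rodriguez (2026) and by Okuno (2026), who builds on an argument of Wang. Part (iii) also adapts the homogenization of polynomials with nonnegative coefficients that D'Angelo (1988) used for proper maps between balls.

## 3. One level set for several densities

### 3.1. Comparison with the $L_1$ distance

Uniqueness leaves open the possibility that $\delta_\alpha(f,g)$ tends to zero much faster than $\|f-g\|_1$. Our main result excludes this. In a compact set of parameters the number of components is fixed, and smaller mixtures are obtained through zero weights or repetitions.

**Theorem 2.** *Let $d\ge2$, let $\Theta$ and $\Theta'$ be compact sets of parameters, and let $\mathcal A\subset]0,1[$ be compact. Assume that every $\vartheta\in\Theta$ satisfies Ass.1 and Ass.2, and that at least one of the following holds:*

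*(a) every $\vartheta'\in\Theta'$ satisfies Ass.2;*

*(b) every $\vartheta\in\Theta$ satisfies Ass.3.*

*Then there is $c>0$ such that, for all $\vartheta\in\Theta$, $\vartheta'\in\Theta'$ and $\alpha\in\mathcal A$,*

$$\delta_\alpha(f_\vartheta,f_{\vartheta'})\ge c\,\|f_\vartheta-f_{\vartheta'}\|_1. \tag{3.1}$$

*If, in addition, $\nabla f_\vartheta$ has no zero on the $\alpha$-contour of $f_\vartheta$ for any $\vartheta\in\Theta$ and $\alpha\in\mathcal A$, then there is $K<\infty$ such that, over the same range,*

$$\delta_\alpha(f_\vartheta,f_{\vartheta'})\le K\,\|f_\vartheta-f_{\vartheta'}\|_1. \tag{3.2}$$

No separation between components is required. For instance, fix $k$ and $M$. Case (a) gives one constant $c$ for all kernel estimates such that:

- there are at most $k$ observations, each of norm at most $M$;
- the eigenvalues of $H$ lie in $[1/M,M]$;
- $n^{-1}\sum_i|X_i-\bar X|^2\ge1/M$.

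In case (b) the competitor $f_{\vartheta'}$ may have superfluous components, with unrelated covariance matrices and arbitrarily small weights. For a single $f_\vartheta$, the gradient condition excludes only finitely many contents, because a mixture has finitely many critical points (Okuno 2026).

Theorem 2 gives a guarantee for the criterion from which Delicado and Vieu (2015, Section 3.1) start. Suppose that (3.1) and (3.2) hold with $\Theta'=\Theta$. Take any $N$ densities $f^1,\dots,f^N$ from the family, not all equal, and put $D_{ij}=\|f^i-f^j\|_1$. Choosing $b=2/(K+c)$ bounds the normalized Stress:

$$\min_{b>0}\frac{\sum_{i<j}\{b\,\delta_\alpha(f^i,f^j)-D_{ij}\}^2}{\sum_{i<j}D_{ij}^2}\le\Big(\frac{K-c}{K+c}\Big)^2 .$$

Thus a single level set represents all the pairwise distances with a distortion bounded independently of $N$.

The choice of contents for samples of densities is pursued in Delicado and Vieu (2017), and distances built from many level sets are studied by Muñoz et al. (2015). We know of no earlier bound of the form (3.1) for these mixture families. Arguing by contradiction on normalized differences of mixtures is a familiar device (Chen 1995; Heinrich and Kahn 2018). In those works the limit vanishes everywhere. Here we only know that it is constant on a contour and has integral zero on each side of it.

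### 3.2. Nearly normal densities and large samples

For homoscedastic mixtures, Ass.1 can be removed at the price of an exponent.

**Theorem 3.** *Let $d\ge2$, let $\Theta$ be a compact set of homoscedastic parameters, and let $\mathcal A\subset]0,1[$ be compact. There are $c>0$ and $\kappa\ge1$ such that*

$$\delta_\alpha(f_\vartheta,f_{\vartheta'})\ge c\,\|f_\vartheta-f_{\vartheta'}\|_1^{\kappa}\qquad\text{for all }\vartheta,\vartheta'\in\Theta,\ \alpha\in\mathcal A.$$

The next example shows that the exponent cannot be avoided.

**Proposition 4.** *Let $d=2$ and fix $\alpha\in]0,1[$. For $k\ge3$ and $0<\rho\le1$, let $f_{k,\rho}$ be the kernel estimate with $H=I$ whose observations are the vertices of a regular $k$-gon with centre $0$ and radius $\rho$. Put $\eta=(2\rho)^k/\sqrt{k!}$. There are normal densities $g_\rho=\phi_{\sigma_\rho^2I}$, with $\sigma_\rho$ bounded away from $0$ and $\infty$, and constants $c,K>0$ depending only on $\alpha$, such that*

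$$\delta_\alpha(f_{k,\rho},g_\rho)\le K\eta,\qquad \|f_{k,\rho}-g_\rho\|_1\ge c\rho^4-K\eta .$$

Let $\rho\to0$ with $k\ge5$ fixed. Then Theorem 3 requires $\kappa\ge k/4$ for any family containing these densities.

Now take $\rho=1$ and let $k\to\infty$. Each $f_{k,1}$ satisfies all three assumptions, yet the constant in (3.1) for the pair $(f_{k,1},g_1)$ is $O(2^k/\sqrt{k!})$. Hence the bound on the number of components in Theorem 2 cannot be dropped.

## 4. Conclusions

In dimension two or higher, one level set and its content determine a Gaussian kernel estimate among kernel estimates. They also determine almost every mixture with at least two components among all finite normal mixtures. Under the conditions of Theorem 2, the distance between single level sets dominates the $L_1$ distance, and it is equivalent to it at noncritical levels.

Within these families, then, the choice of content does not affect whether two densities can be told apart. It affects how clearly they are told apart, and Proposition 4 shows that the difference can be very faint. Our constants come from compactness and are not explicit, and we have not determined the best exponent in Theorem 3.

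## Appendix A. Theoretical issues

### Theoretical issues in Section 2

**Level sets.** A mixture $f$ is analytic and nonconstant, so its contours have Lebesgue measure zero. The function $\gamma\mapsto\mu_f\{f\ge\gamma\}$ decreases continuously and strictly from $1$ to $0$ on $[0,\max f]$. Hence $\gamma_\alpha^f$ is unique, and it is continuous in $(\vartheta,\alpha)$. By dominated convergence, $\delta_\alpha(f_\vartheta,f_{\vartheta'})$ is continuous in $(\vartheta,\vartheta',\alpha)$.

A compact real analytic set is a finite union of connected analytic submanifolds (see Bierstone and Milman 1988). It therefore contains an arc if it separates $\mathbf R^d$, or if $d=2$ and it is infinite. This applies to contours and to intersections of two contours.

**A ring of functions.** Let $\mathcal Q$ be the space of real polynomials of degree at most two that vanish at $0$. In each argument, $\Gamma\subset\mathcal Q$ is a finitely generated additive group containing the coordinates $x_1,\dots,x_d$ and all the exponents involved. Let $\mathcal R$ be the ring of finite sums

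$$\sum_{q\in\Gamma}P_qe^{-q},\qquad P_q\in\mathbf R[x].$$

This representation is unique, as one sees by comparing growth along a generic ray. If $y_1,\dots,y_p$ is a basis of $\Gamma$ and $z_j=e^{-y_j}$, then $\mathcal R$ is the Laurent polynomial ring $\mathbf R[x][z_1^{\pm1},\dots,z_p^{\pm1}]$. It is a unique factorization domain of dimension $d+p$. Its units are the functions $ce^{-q}$ with $c\neq0$.

Under Ass.2, every integer relation $\sum n_iq_i=0$ has $\sum n_i=0$; in the homoscedastic case this follows by taking Hessians. So there is an additive map $\ell:\Gamma\to\mathbf Q$ with $\ell(q_i)=1$ for all $i$. We give $P_qe^{-q}$ the *degree* $\ell(q)$. An element of $\mathcal R$ is *homogeneous* if all its terms have the same degree. In particular, $f_\vartheta$ is homogeneous of degree one.

Finally, $\tau(q)$ denotes the trace of the Hessian of $q$. It is positive for the exponent of any normal density.

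**Commented assumptions.**

- Ass.3 holds if an edge of the convex hull of the active exponents contains exactly two distinct ones, $q$ and $q'$. To see this, choose a linear functional $L$ on $\mathcal Q$ whose minimum over the hull is attained exactly on that edge. Keeping only the terms with least $L$ is a multiplicative operation. So if $f_\vartheta=h^r$, a binomial $ae^{-q}+be^{-q'}$ with $a,b>0$ is an $r$-th power in a ring $\mathcal R$. Up to a unit, and in a suitable basis, this binomial is $a+bz_1^N$ with $N\ge1$. That is a squarefree nonunit, so $r=1$. For a kernel estimate the map $X_i\mapsto q_i$ is affine and injective, which gives the criterion in subsection 2.1.

- The map $(m,\Sigma)\mapsto q$ is a diffeomorphism onto an open subset of $\mathcal Q$. For almost every choice of $k\ge2$ means and covariance matrices, the exponents are therefore rationally independent, no two are proportional, and no three are collinear. With positive weights, this gives all three assumptions. They also hold for three spherical components with positive weights and noncollinear means, because the exponents are then linearly independent. This covers almost every draw from model (3.8) of Delicado and Vieu (2015), before truncation.

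- Each assumption is needed in Theorem 1(iii). A mixture of two centred spherical normals with irrational variance ratio violates only Ass.1, and its level set with content $\alpha$ is that of a normal density.

  For the other two, let $|v|^2=\log4$ and let $h$ be a positive multiple of $e^{-|x|^2/4}\cosh(v^Tx/2)$. Then $h^2$ is proportional to the kernel estimate $f$ with data $-v,0,v$ and $H=I$. Scale $h$ so that $C_\alpha^f=\{h\ge1\}$. This set is also a level set of the mixture $g_s\propto(1-s)h+sh^3$. Its content under $g_s$ is below $\alpha$ for $s=0$ and above $\alpha$ for $s=1$. Hence $C_\alpha^{g_s}=C_\alpha^f$ for some $s\in]0,1[$. Here $f$ violates only Ass.3. The mixture $g_s$ violates only Ass.2, since $h$ is a squarefree nonunit coprime to $1-s+sh^2$.

We use the following two classical results.

*Ax's theorem* (Ax 1971, Theorem 3). Let $y_1,\dots,y_p$ be real analytic functions on a connected open set, with no nontrivial rational combination constant. Then the transcendence degree over $\mathbf R$ of the field generated by the $y_j$ and the $e^{-y_j}$ is at least $p$ plus the generic rank of the Jacobian of $(y_1,\dots,y_p)$.

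*Capelli's theorem* (Lang 2002, Theorem VI.9.1). Let $a\ne0$ belong to a field. Suppose that $a$ is not a $j$-th power for any prime $j$ dividing $N$, and is not of the form $-4b^4$. Then $X^N-a$ is irreducible over that field.

**Lemma 5.** *Let $\vartheta$ satisfy Ass.1 and Ass.2. Let $F=f_\vartheta/\gamma$, with $\gamma>0$, and let $S\subset\{F=1\}$ be an arc. Then $F=h^r$ for an integer $r\ge1$ and a positive function $h\in\mathcal R$ with constant coefficients, such that the elements of $\mathcal R$ vanishing on $S$ are exactly the multiples of $h-1$. No nonzero homogeneous element of $\mathcal R$ vanishes on $S$.*

*Proof of Lemma 5.* The elements vanishing on $S$ form a prime ideal $\mathfrak p$, which does not change if $S$ is shrunk to a connected chart. We first show that $\mathfrak p$ has height at most one.

Let $\Gamma_S$ consist of the elements of $\Gamma$ that are constant on $S$. Since $\Gamma/\Gamma_S$ is torsion free, we can choose the basis so that $y_{p'+1},\dots,y_p$ generate $\Gamma_S$. On $S$, no nontrivial rational combination of $y_1,\dots,y_{p'}$ is constant. Their Jacobian has rank $d-1$, because $\Gamma$ contains the coordinates. Ax's theorem gives, for the restrictions to $S$,

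$$\operatorname{trdeg}_{\mathbf R}\mathbf R(x,z_1,\dots,z_{p'})\ge p'+d-1. \tag{A.1}$$

Suppose that $\Gamma_S\neq\{0\}$. Then the coordinates are algebraically dependent on $S$, so by (A.1) the functions $z_1,\dots,z_{p'}$ are algebraically independent there. On $S$, each $e^{-q_i}$ is a positive multiple of a Laurent monomial in these functions. In the identity $\sum a_ie^{-q_i}=\gamma$, nonconstant monomials cannot cancel, because their coefficients are positive. Thus every active exponent is constant on $S$. An open piece of an ellipsoid determines its quadratic equation up to a factor, so the active exponents are proportional. This contradicts Ass.1.

Hence $p'=p$, and (A.1) reads $\dim\mathcal R/\mathfrak p\ge\dim\mathcal R-1$. So $\mathfrak p$ has height at most one.

Since $F$ is not a unit, there is a largest $r$ such that $F=h^r$ with $h\in\mathcal R$. The function $h$ has no zeros, so we may take it positive. As a factor of $F$, it has constant coefficients and is homogeneous, of degree $1/r$.

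The group $\ell(\Gamma)$ is cyclic, so there is a new basis with $\ell(y_1)>0$ and $\ell(y_j)=0$ for $j>1$. In this basis,

$$h=az_1^N,\qquad N\ge1,\qquad a\in\mathcal R_0=\mathbf R[x][z_2^{\pm1},\dots,z_p^{\pm1}].$$

By the maximality of $r$, the element $a$ is not a $j$-th power in $\mathcal R_0$ for any prime $j$ dividing $N$. The same holds in the fraction field of $\mathcal R_0$, by unique factorization. Being positive, $a$ is not of the form $-4b^4$.

By Capelli's theorem, $X^N-a$ is irreducible over that field, and so is its reciprocal $1-aX^N$. The latter is primitive, so Gauss's lemma shows that $h-1$ is prime in $\mathcal R_0[z_1]$, and hence in $\mathcal R$. Since $h-1\in\mathfrak p$, we get $\mathfrak p=(h-1)$.

Finally, the lowest and highest degrees in a nonzero multiple of $h-1$ are different. This proves the last assertion. ∎

The next lemma serves for both uniqueness and stability.

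**Lemma 6.** *In the setting of Lemma 5, assume also Ass.3. Let $u=u_1+u_2$, where $u_1=\sum_{i=1}^kP_ie^{-q_i}$ with real polynomials $P_i$, and $u_2$ is a finite nonnegative combination of normal densities. Suppose that $u$ equals a constant $t$ on $S$.*

*(i) Either $u=tF$, or $u-tF$ has the same sign as $F-1$ at every point.*

*(ii) If $C=\{F\ge1\}$ has content $\alpha\in]0,1[$ under $f_\vartheta$, and $\int_Cu=\alpha\int u$, then $u=tF$.*

*Proof of Lemma 6.* By Ass.3 we have $r=1$ in Lemma 5, so $u-t$ is a multiple of $F-1$. Write $u_2=\sum_sG_s$ as the sum of its nonzero homogeneous parts, with $G_s$ of degree $s$. Each $G_s$ is a positive function.

The terms of $F-1$, $u_1$ and $t$ have integer degrees. Therefore the sum of the $G_s$ over any nonzero class of $s$ modulo $\mathbf Z$ is itself a multiple of $F-1$. It vanishes on $S$, so by positivity it is an empty sum. Thus every $s$ is an integer.

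For a large integer $M$ we then have

$$u_1F^{M-1}+\sum_sG_sF^{M-s}-tF^M=0, \tag{A.2}$$

because the left side is homogeneous and vanishes on $S$.

Next we show that every $s$ is positive. For real $\xi$, let $T_\xi$ be the automorphism of $\mathcal R$ that multiplies $P_qe^{-q}$ by $e^{\xi\tau(q)}$. Applying it to (A.2) and evaluating at $x=0$ gives

$$\sum_s\frac{T_\xi G_s(0)}{\{T_\xi F(0)\}^{s}}=t-\frac{T_\xi u_1(0)}{T_\xi F(0)} .$$

By Ass.2, $\max_i\tau(q_i)$ is attained at an active exponent, so the right side is bounded as $\xi\to\infty$. The terms on the left are positive, and any term with $s\le0$ would tend to infinity. Hence $s\ge1$ throughout.

Dividing (A.2) by $F^{M-1}$ now yields

$$u-tF=\sum_{s\ge2}G_s\,(1-F^{1-s}),$$

which proves (i).

Under the hypothesis of (ii), $v=u-tF$ satisfies $(1-\alpha)\int_Cv=\alpha\int_{\mathbf R^d\setminus C}v$. If $v$ were not zero, (i) would make the left side positive and the right side negative. ∎

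*Proof of Theorem 1.* Write $f=f_\vartheta$, $g=f_{\vartheta'}$, $\gamma=\gamma_\alpha^f$, $\gamma'=\gamma_\alpha^g$ and $F=f/\gamma$. Let $S$ be the common arc.

(iii) Apply Lemma 6 with $u_1=0$, $u_2=g$ and $t=\gamma'$. By its first part,

$$g-\gamma'=(g-\gamma'F)+\gamma'(F-1)$$

has the sign of $F-1$. Hence $C_\alpha^g=C_\alpha^f$. The second part gives $g=\gamma'F$, and proportional densities are equal.

(ii) Suppose that $\vartheta'$ violates Ass.1. Then $g$ is a strictly decreasing function of one exponent $q$, so a nonzero polynomial $q-c$ vanishes on $S$. Polynomials are homogeneous of degree zero, so this contradicts Lemma 5.

Lemma 5 therefore applies to both densities, in the same ring though possibly with different maps $\ell$. We obtain

$$f/\gamma=h^r,\qquad g/\gamma'=\tilde h^{\tilde r},\qquad \tilde h-1=ce^{-q}(h-1)$$

for some unit $ce^{-q}$. Keeping the terms with least $\tau$ in the first two identities shows that all terms of $h$ and $\tilde h$ have $\tau>0$. Doing the same in the third gives $ce^{-q}=1$.

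Thus $\tilde h=h$, and both level sets equal $C=\{h\ge1\}$. The ratio $\int_Ch^s/\int_{\mathbf R^d\setminus C}h^s$ increases strictly with $s>0$. It equals $\alpha/(1-\alpha)$ at both $r$ and $\tilde r$. So $r=\tilde r$, and $f=g$.

(i) If either parameter satisfies Ass.1, use (ii). Otherwise both densities are normal. Their ellipsoids share an arc, so the means are equal and the covariance matrices are proportional. The content fixes the factor. ∎

### Theoretical issues in Section 3

Let $\mathcal B$ be the Banach space of continuous complex functions on $\mathbf R^d$ with

$$\|u\|_{\mathcal B}=\sup_xe^{|x|}|u(x)|<\infty .$$

The next lemma controls all the cancellations that can occur when components merge. It uses the ideal generated by the coefficients of an analytic family, an idea due to Bautin (see Françoise and Yomdin 1997).

**Lemma 7.** *For $\beta=(c_j,p_j)_{j=1}^M\in(\mathbf R\times\mathcal Q)^M$, let $U(\beta)=\sum_jc_je^{-p_j}$. Suppose that $U(\beta_n)\neq0$ and $\beta_n\to\beta_0=(c_j^0,p_j^0)_j$, where every $p_j^0$ has positive definite Hessian. Then a subsequence of $v_n=U(\beta_n)/\|U(\beta_n)\|_{\mathcal B}$ converges in $\mathcal B$ to a function $\sum_jP_je^{-p_j^0}$, with real polynomials $P_j$.*

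*Proof of Lemma 7.* We may assume that $\beta_n\ne\beta_0$ for all $n$. The map $U$ extends to a holomorphic $\mathcal B$-valued map on a complex neighbourhood of $\beta_0$. Each of its Taylor coefficients at $\beta_0$ has the form $\sum_jP_je^{-p_j^0}$.

Consider the Noetherian ring of germs of holomorphic functions at $\beta_0$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $\Lambda\circ U$, for $\Lambda$ in the dual of $\mathcal B$. By the Artin–Rees lemma (Atiyah and Macdonald 1969, Corollary 10.10), there is $N$ such that

$$\mathfrak a\cap\mathfrak m^N\subset\mathfrak m\,\mathfrak a .$$

Let $E\subset\mathcal B$ be the finite-dimensional span of the Taylor coefficients of order less than $N$. If $\Lambda$ annihilates $E$, then $\Lambda\circ U\in\mathfrak a\cap\mathfrak m^N$. So, near $\beta_0$, it is a finite sum $\sum_lb_l\cdot(\Lambda_l\circ U)$ with $b_l(\beta_0)=0$. Consequently

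$$\sup_n\frac{|\Lambda(v_n)|}{|\beta_n-\beta_0|}<\infty .$$

The uniform boundedness principle in $\mathcal B/E$ now gives $\operatorname{dist}(v_n,E)=O(|\beta_n-\beta_0|)$. Since $\|v_n\|_{\mathcal B}=1$, a subsequence converges to an element of $E$. This limit is real because the $v_n$ are. ∎

The limits in Lemma 7 are nonzero. A compactness argument then shows that the $L_1$, $L_2$, $L_\infty$ and $\mathcal B$ norms are equivalent on the set of differences $f_\vartheta-f_{\vartheta'}$, when the parameters range over compact sets.

*Proof of Theorem 2.* Suppose that (3.1) fails. Then there are $f_n=f_{\vartheta_n}$, $g_n=f_{\vartheta_n'}$ and $\alpha_n\in\mathcal A$ with

$$\delta_n:=\delta_{\alpha_n}(f_n,g_n)<\|f_n-g_n\|_1/n .$$

We pass to subsequences freely. Thus $\vartheta_n\to\vartheta$, $\vartheta_n'\to\vartheta'$ and $\alpha_n\to\alpha$. Write $f$ and $g$ for the limiting densities. Let $A_n$ and $B_n$ be the level sets of $f_n$ and $g_n$, with heights $\gamma_n\to\gamma$ and $\gamma_n'\to\gamma'$.

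*Step 1: the limits coincide.* Take an arc $S\subset\{f=\gamma\}$. The derivative $\partial_1f$ is nonzero and homogeneous. By Lemma 5, we can shrink $S$ so that $\partial_1f$ has no zero on it.

By continuity, $\delta_\alpha(f,g)=0$. Hence $g\ge\gamma'$ on the open set $\{f>\gamma\}$, and $g\le\gamma'$ on the open set $\{f<\gamma\}$. Every point of $S$ lies in the closure of both, so $g=\gamma'$ on $S$. Theorem 1 gives $g=f$.

*Step 2: the normalized difference.* Let $q_1,\dots,q_k$ be the exponents of $\vartheta$. Let $g_n^*$ be the sum of those weighted components of $g_n$ whose limiting exponents are not among the $q_i$, and let $\omega_n$ be their total weight. Put

$$\epsilon_n=\|g_n-g_n^*-f_n\|_{\mathcal B}+\omega_n .$$

Then $\epsilon_n>0$ because $g_n\ne f_n$, and $\epsilon_n\to0$ because $g=f$.

By Lemma 7, $(g_n-g_n^*-f_n)/\epsilon_n$ converges in $\mathcal B$ to some $u_1=\sum_iP_ie^{-q_i}$, possibly zero. The weights of $g_n^*/\epsilon_n$ lie in $[0,1]$, so it converges to a nonnegative combination $u_2$ of normal densities. We have $\|u_1\|_{\mathcal B}+\int u_2=1$, and $u_1$ and $u_2$ have no exponent in common. Therefore

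$$v_n:=(g_n-f_n)/\epsilon_n\longrightarrow u=u_1+u_2\neq0\quad\text{in }\mathcal B .$$

In particular $\|f_n-g_n\|_1=O(\epsilon_n)$, and so $\delta_n=o(\epsilon_n)$.

Because the two contents are equal,

$$\Big|\int_{A_n}(g_n-f_n)\Big|=|\mu_{g_n}(A_n)-\mu_{g_n}(B_n)|\le\delta_n .$$

Also $\int(g_n-f_n)=0$. Dividing by $\epsilon_n$ and passing to the limit, we get

$$\int_{C_\alpha^f}u=\int u=0. \tag{A.3}$$

*Step 3: $u$ is constant on $S$.* Let $t_n=(\gamma_n'-\gamma_n)/\epsilon_n\to t\in[-\infty,\infty]$. Then

$$g_n-\gamma_n'=f_n-\gamma_n+\epsilon_n(v_n-t_n).$$

Suppose that $u(x_0)>t$ for some $x_0\in S$. There are $b>0$ and a small closed box $V$ around $x_0$ such that $v_n-t_n\ge b$ on $V$ for large $n$. It follows that

$$W_n=\{x\in V:-b\epsilon_n<f_n(x)-\gamma_n<0\}\subset B_n\setminus A_n .$$

Since $\partial_1f(x_0)\ne0$, we can choose $V$ so that its two faces orthogonal to the first axis lie in $\{f>\gamma\}$ and $\{f<\gamma\}$, respectively. For large $n$, the function $f_n-\gamma_n$ then takes every value in $[-b\epsilon_n,b\epsilon_n]$ on each segment that joins these faces parallel to that axis.

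The $f_n$ are uniformly Lipschitz. By Fubini's theorem, the Lebesgue measure of $W_n$ is therefore at least a positive constant times $\epsilon_n$. As $f_n\ge\gamma/2$ on $W_n$ for large $n$, this contradicts $\delta_n=o(\epsilon_n)$.

If $u(x_0)<t$, the same argument applies to $\{x\in V:0<f_n(x)-\gamma_n<b\epsilon_n\}\subset A_n\setminus B_n$. So $t$ is finite and $u=t$ on $S$.

*Step 4: the contradiction.* In case (b), Lemma 6 and (A.3) give $u=tf/\gamma$.

In case (a), note that $\vartheta$ and $\vartheta'$ have the same set of active exponents. If either has a zero weight, Ass.2 forces all the components of both to have one covariance matrix. Otherwise their exponents form the same set. In either situation, $\ell$ can be chosen equal to one on the exponents of both. Then $u-tf/\gamma$ is homogeneous and vanishes on $S$, so Lemma 5 again gives $u=tf/\gamma$.

Now $\int u=0$ forces $t=0$, and hence $u=0$. This contradiction proves (3.1).

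*Step 5: the upper bound.* Let $f$ and $g$ be bounded densities with level sets $A$ and $B$ of content $\alpha$, and let

$$W=\{|f-\gamma_\alpha^f|\le\|f-g\|_\infty\}.$$

If $\gamma_\alpha^g\ge\gamma_\alpha^f$, then $B\setminus A\subset W$. Otherwise $A\setminus B\subset W$. Moreover,

$$|\mu_f(A\setminus B)-\mu_f(B\setminus A)|=|\mu_g(B)-\mu_f(B)|\le\|f-g\|_1 .$$

Thus $\mu_f(A\Delta B)\le2\mu_f(W)+\|f-g\|_1$, and

$$\delta_\alpha(f,g)\le4\mu_f(W)+3\|f-g\|_1. \tag{A.4}$$

Under the gradient condition, the implicit function theorem and compactness give $\mu_f\{|f-\gamma_\alpha^f|\le\epsilon\}\le K'\epsilon$, uniformly over $\Theta\times\mathcal A$ and $\epsilon>0$. The equivalence of norms noted after Lemma 7 turns (A.4) into (3.2). ∎

*Proof of Theorem 3.* The $L_1$ distances are at most $2$. By compactness, it is therefore enough to prove an inequality of the stated form near each point $(\vartheta_0,\vartheta_0',\alpha_0)$.

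Ass.1 is an open condition. If either parameter satisfies it, Theorem 2(a) applies on a neighbourhood. If the two densities are different normal densities, then $\delta_{\alpha_0}>0$ and continuity suffices. There remains the case in which both equal one normal density, with mean $m$.

For nearby parameters and heights, the level set is star-shaped about $m$, and its radial function is analytic by the implicit function theorem. Its content is analytic in the parameter and the height, with negative derivative in the height. Hence the radial function $\zeta(\omega;\vartheta,\alpha)$ of $C_\alpha^{f_\vartheta}$ is analytic in all its arguments. The functions

$$\Psi=\int_{|\omega|=1}\{\zeta(\omega;\vartheta,\alpha)-\zeta(\omega;\vartheta',\alpha)\}^2d\omega,\qquad \Phi=\|f_\vartheta-f_{\vartheta'}\|_2^2$$

are therefore analytic.

Take a compact semialgebraic neighbourhood of $(\vartheta_0,\vartheta_0',\alpha_0)$ within the set of triples whose two parameters are homoscedastic. On it, $\Psi=0$ implies $\Phi=0$, by Theorem 1(i). Łojasiewicz's inequality (Bierstone and Milman 1988, Theorem 6.4) states that this inclusion of zero sets implies $\Psi\ge c\,\Phi^{M}$ for some $c>0$ and $M\ge1$.

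The heights and radii are bounded above and away from zero, so

$$\delta_\alpha(f_\vartheta,f_{\vartheta'})\ge c'\int|\zeta(\omega;\vartheta,\alpha)-\zeta(\omega;\vartheta',\alpha)|\,d\omega\ge c''\Psi .$$

The equivalence of the $L_1$ and $L_2$ norms completes the proof. ∎

*Proof of Proposition 4.* Write $\phi=\phi_I$. Replacing the polygon by the uniform distribution on its circle gives the density

$$f_\rho(x)=\phi(x)e^{-\rho^2/2}I_0(\rho|x|),$$

where $I_0$ is the modified Bessel function. Polynomials of degree less than $k$ have the same mean over the vertices and over the circle. Taylor's formula and the bound $|x|^k\le2^k\sqrt{k!}\,e^{|x|^2/8}$ give

$$|f_{k,\rho}(x)-f_\rho(x)|\le2\phi(x)e^{|x|}\frac{(\rho|x|)^k}{k!}\le2\eta\,\phi(x)e^{|x|+|x|^2/8}. \tag{A.5}$$

Since $I_0'(s)/I_0(s)\le s/2$, the radial derivative of $\log f_\rho$ is at most $-|x|/2$. So $C_\alpha^{f_\rho}$ is a disc, whose radius is positive and continuous in $\rho\in[0,1]$. Let $g_\rho$ be the centred spherical normal density that gives this disc probability $\alpha$.

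The gradient of $f_\rho$ on the boundary of the disc is bounded away from zero, uniformly in $\rho$. Hence (A.4) and (A.5) give $\delta_\alpha(f_\rho,f_{k,\rho})=O(\eta)$. All these densities have a common integrable envelope, so their heights $\gamma_\alpha$ are bounded away from zero. The symmetric difference of the two level sets therefore has area $O(\eta)$. As $f_{k,\rho}$ and $g_\rho$ are uniformly bounded, the first inequality follows.

Along a coordinate axis, $f_\rho$ has characteristic function $e^{-s^2/2}J_0(\rho s)$. The characteristic function $\psi$ of a centred normal variable satisfies $\psi(2)=\psi(1)^4$. Therefore

$$5\|f_\rho-g_\rho\|_1\ge e^{-2}\,|J_0(\rho)^4-J_0(2\rho)| .$$

As $\rho\to0$, we have $J_0(\rho)^4-J_0(2\rho)=3\rho^4/16+O(\rho^6)$. This difference is also positive on all of $]0,1]$. Indeed, $J_0(s)=\prod_n(1-s^2/j_n^2)$ with every $j_n>2$, and $(1-a)^4>1-4a>0$ for $0<a<1/4$. Thus $\|f_\rho-g_\rho\|_1\ge c\rho^4$, and (A.5) gives the second inequality. ∎

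## References

Allen, B., Kon, M., 2014. The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

Améndola, C., Rodriguez, J. I., 2026. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Atiyah, M. F., Macdonald, I. G., 1969. Introduction to Commutative Algebra. Addison-Wesley.

Ax, J., 1971. On Schanuel's conjectures. Annals of Mathematics 93, 252–268.

Bierstone, E., Milman, P. D., 1988. Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS 67, 5–42.

Chen, J., 1995. Optimal rate of convergence for finite mixture models. The Annals of Statistics 23, 221–233.

Curtis, S. R., Oppenheim, A. V., 1987. Reconstruction of multidimensional signals from zero crossings. Journal of the Optical Society of America A 4, 221–231.

D'Angelo, J. P., 1988. Polynomial proper maps between balls. Duke Mathematical Journal 57, 211–219.

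Delicado, P., Vieu, P., 2015. Optimal level sets for bivariate density representation. Journal of Multivariate Analysis, doi:10.1016/j.jmva.2015.04.005.

Delicado, P., Vieu, P., 2017. Choosing the most relevant level sets for depicting a sample of densities. Computational Statistics 32, 1083–1113.

Françoise, J.-P., Yomdin, Y., 1997. Bernstein inequalities and applications to analytic geometry and differential equations. Journal of Functional Analysis 146, 185–205.

Heinrich, P., Kahn, J., 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. The Annals of Statistics 46, 2844–2870.

Lang, S., 2002. Algebra, revised 3rd Edition. Springer.

Muñoz, A., Martos, G., González, J., 2015. Level sets based distances for probability measures and ensembles with applications. arXiv:1504.01664.

Okuno, A., 2026. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

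Yuille, A. L., Poggio, T., 1985. Fingerprints theorems for zero crossings. Journal of the Optical Society of America A 2, 683–692.

Zakhor, A., Oppenheim, A. V., 1990. Reconstruction of two-dimensional signals from level crossings. Proceedings of the IEEE 78, 31–55.
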